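# Quadratic convergence with symmetric divided differences at transversal, nondegenerate solutions of semilinear problems with nonlinearities of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear Dirichlet problems, in any dimension, whose nonlinearity is a smooth term plus a bounded Borel function $\varphi$ of the unknown. The solution is assumed to be nondegenerate and transversal: its gradient does not vanish where its values lie in the support of $\varphi$. We first show that the symmetric Secant-like family of Hernández-Verón, Hueso and Martínez, which is quadratic for smooth operators, has worst-case R-order exactly $2\cos(\pi/9)=1.879\ldots$ for a problem $x''=|x|$. We then give a derivative-free modification that converges locally and Q-superlinearly for every such $\varphi$. The convergence is Q-quadratic if $\varphi$ has bounded variation or is Hölder continuous with exponent greater than $1/2$. This allows jumps of any size and nowhere differentiable terms. In the case of bounded variation, a discretization of accuracy $\eta$, started in a fixed neighbourhood of the solution, reaches an error $O(\eta)$ within $\lceil\log_2\log_2(1/\eta)\rceil$ steps.

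*2020 Mathematics Subject Classification.* 65J15, 47H30, 35J61, 35R35.

*Key words and phrases.* Divided differences, Secant-like methods, discontinuous nonlinearity, order of convergence, mesh independence.

## 1. Introduction

Many boundary value problems can be written as an equation

$$F(x):=x-T(x)=0,\qquad T(x)=g+K\Phi(x). \tag{1.1}$$

Here $K$ is a Green operator on a domain $\Omega\subset\mathbb R^d$, and $\Phi(x)$ denotes the function $t\mapsto\Phi(t,x(t))$. In free boundary problems and in optimal control, $\Phi(t,\cdot)$ often has kinks or jumps, so the classical theory of Newton's method does not apply.

One remedy is to replace the derivative by a divided difference, that is, a linear operator with $[y,z;F](y-z)=F(y)-F(z)$. Hernández-Verón, Hueso and Martínez [9] study the family

$$x_{n+1}=x_n-[x_n-k_n,\,x_n+k_n;F]^{-1}F(x_n),\qquad k_n=\lambda(x_n-x_{n-1}),\quad\lambda\in(0,1], \tag{1.2}$$

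which is Kurchatov's method [12] for $\lambda=1$. They obtain order two for smooth operators on $\mathbb R^m$. For non-differentiable operators they obtain linear error estimates, assuming that the divided differences have small oscillation. That assumption forces $F$ to be locally Lipschitz. Their test problem is a discretized boundary value problem containing $|x(t)|$.

Does quadratic convergence survive for the non-differentiable problems for which these methods are intended? On a fixed grid the nodal values typically miss the kink, and the system is then smooth near its solution. We therefore pose the question for (1.1) itself.

Our first result is that (1.2) loses its order. For a problem $x''=|x|$, its worst-case R-order is $2\cos(\pi/9)$ for every $\lambda$.

Our main result is that order two can be recovered, even for discontinuous $\Phi$. Given $\lambda>0$ and $u_0$, we consider

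$$\left\{\begin{aligned}
&x_n=T(u_n),\qquad v_n=T(x_n),\qquad h_n=\lambda\|v_n-x_n\|,\\
&u_{n+1}=v_n-[v_n-h_n,\,v_n+h_n;F]^{-1}F(v_n),
\end{aligned}\right. \tag{1.3}$$

and we stop if $h_n=0$. The norm is that of $W^{1,p}(\Omega)$ with $p>d$. The increment $h_n$ is a constant function, and

$$[v-h,v+h;F]z=z-K(az),\qquad a=\frac{\Phi(v+h)-\Phi(v-h)}{2h}. \tag{1.4}$$

If $K=(-\Delta)^{-1}$, a step consists of two Poisson problems and one linear problem for $-\Delta-a$. It uses only values of $\Phi$.

Write $\Phi=f+\varphi$, with $f$ smooth and $\varphi$ a bounded Borel function of the unknown. At a transversal, nondegenerate solution, Theorem 4.2 gives the following local estimates for $E_n=\|x_n-x^*\|$. No smallness of $\varphi$ is required.

| Rough term $\varphi$ | Bound for $E_{n+1}$ |
|---|---|
| bounded Borel | $o(E_n)$ |
| bounded variation | $CE_n^2$ |
| Hölder, exponent $\alpha>1/2$ | $CE_n^2$ |
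| Hölder, exponent $1/2$ | $CE_n^2\log(1/E_n)$ |
| Hölder, exponent $\alpha<1/2$ | $CE_n^{1+2\alpha}$ |

In finite dimensions, fast secant methods are known for scalar and certain composite semismooth equations [14], and for piecewise smooth evaluation programs [6]. In function spaces, semismooth Newton methods converge superlinearly for Lipschitz semismooth nonlinearities [10, 17], with an order greater than one under strict complementarity [17]. Trial methods for free boundaries take the interface as an unknown; see, for example, [4].

The closest earlier work on discontinuous terms that we know is that of D. and G. Wachsmuth [18]. They prove differentiability of the signum operator between suitable function spaces and derive a Newton method for bang-bang control. Our Lemma 3.2 is a first-order statement in the same spirit. Such a statement does not yield order two, which comes from Lemmas 3.3 and 3.4. We know of no earlier superlinear convergence theorem for arbitrary bounded nonlinearities, nor of a quadratic one for arbitrary nonlinearities of bounded variation.

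Several ideas are borrowed. Smoothing steps in Newton-type methods occur in [11, 17]. A smoothed Jacobian whose parameter follows the residual occurs in [2], and smoothing to compensate for a loss of derivatives is the Nash–Moser principle [13]. The exponent $1/2$ comes from Young's integration argument [19]. The decomposition in Lemma 3.4 is modelled on controlled paths [7].

Section 2 determines the order of (1.2) at a kink. Section 3 develops estimates for rough nonlinearities, and Section 4 proves the convergence of (1.3). Section 5 treats discretizations and examples, and Section 6 contains the conclusions.

Throughout, $\Omega$ is a bounded domain with smooth boundary, $G=(-\Delta)^{-1}$ with zero Dirichlet data, and $g\in C^3(\overline\Omega)$. We take $K=G$ or $K=G^2$; the second choice arises in optimal control. We fix $p\in[2,\infty)$ with $p>d$ and put $X=W^{1,p}_0(\Omega)$. The norms of $L^q$ and $W^{k,q}$ are $\|\cdot\|_q$ and $\|\cdot\|_{k,q}$, and $\|\cdot\|=\|\cdot\|_{1,p}$. The exponent conjugate to $q$ is $q'$. Positive constants $c,C$ depend only on the problem, its solution, $p$ and $\lambda$, and $a\asymp b$ means $cb\le a\le Cb$.

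We use the following standard facts [5, 15, 16].

- **(F1)** For $1<q<\infty$, $K$ is symmetric and is bounded from $L^q$ to $W^{2,q}$ and from $W^{-1,q}$ to $W^{1,q}_0$.
- **(F2)** $\|mz\|_{1,q}\le C\|m\|\,\|z\|_{1,q}$ for $1\le q\le p$. Also $W^{1,p}\subset L^\infty$, and the embeddings $W^{2,p}\subset C^1(\overline\Omega)$ and $L^p\subset W^{-1,p}$ are compact.
- **(F3)** With $\delta=\operatorname{dist}(\cdot,\partial\Omega)$, Hardy's inequality $\|m/\delta\|_q\le C\|m\|_{1,q}$ holds on $W^{1,q}_0$ for $1<q<\infty$.
- **(F4)** For $1<q<\infty$, a compactly supported field $V\in L^q(\mathbb R^d)$ satisfies $\|\nabla V\|_q\le C(\|\operatorname{div}V\|_q+\|\operatorname{curl}V\|_q)$. Here $\operatorname{curl}V=(\partial_iV_j-\partial_jV_i)_{i,j}$.

## 2. Local order of convergence at a kink

Consider the problem

$$x''=|x|\quad\text{on }(-1,1),\qquad x(-1)=-\sin1,\quad x(1)=\sinh1. \tag{2.1}$$

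Its solution is $x^*(t)=\sin t$ for $t\le0$ and $x^*(t)=\sinh t$ for $t\ge0$. We have $F(x)=x-g+G|x|$ with $g$ affine. The operator $G$ has kernel $G(t,s)=\frac12(1-ts-|t-s|)$ and norm $1/2$ on $L^\infty$.

In (1.2) we use the pointwise divided difference, which is the continuous version of the one used in [9]:

$$[x_n-k_n,x_n+k_n;F]=I+Ga_n,\qquad a_n=\frac12\int_{-1}^1\operatorname{sign}(x_n+\sigma k_n)\,d\sigma .$$

Since $|a_n|\le1$, it has an inverse of norm at most $2$ on $L^\infty$.

**Theorem 2.1.** *Let $\lambda\in(0,1]$, and let $\rho=2\cos(\pi/9)$ be the positive root of $\rho^3=3\rho+1$. Apply (1.2) to (2.1), with starting functions that satisfy the boundary conditions.*

*(a) If $x_{-1},x_0$ are close enough to $x^*$ in $C^2$, then $\|x_n-x^*\|_\infty\le2^{-\rho^n}$ for all $n\geq0$.*

*(b) Every $C^2$-neighbourhood of $x^*$ contains a starting pair for which $\|x_n-x^*\|_\infty\ge b^{\rho^n}$ for some $b\in(0,1)$ and all $n\geq0$.*

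*Proof.* Put

$$e_n=x_n-x^*,\quad E_n=\|e_n\|_\infty,\quad D_n=\|e_n'\|_\infty,\quad H_n=E_n+E_{n-1},\quad H_n'=D_n+D_{n-1}.$$

The boundary conditions give $E_n\le D_n\le2\|e_n''\|_\infty$. The error equation is

$$(I+Ga_n)e_{n+1}=-Gr_n,\qquad r_n=|x_n|-|x^*|-a_ne_n. \tag{2.2}$$

As $|r_n|\le2E_n$, it implies $\|e_{n+1}''\|_\infty\le4E_n$.

*Expansion of one step.* Suppose that $H_n'$ is small and $\|e_n''\|_\infty\le1$. For $|\sigma|\le1$, the function $x_n+\sigma k_n$ has derivative between $1/4$ and $2$. Let $t_\sigma$ be its zero, and put $\ell_\sigma=t_\sigma-t_0$. Then

$$|t_0|\le CE_n,\qquad|\ell_\sigma|\asymp|\sigma|\,|k_n(t_0)|\le CH_n,\qquad \ell_\sigma+\ell_{-\sigma}=O(H_nH_n').$$

The last relation follows by expanding the left side of $x_n(t_\sigma)+x_n(t_{-\sigma})=-\sigma(k_n(t_\sigma)-k_n(t_{-\sigma}))$ at $t_0$.

Let $s_n=\operatorname{sign}x_n-a_n$. The function $r_n-s_ne_n=x^*\operatorname{sign}x_n-|x^*|$ is supported between $0$ and $t_0$, and its $L^1$ norm is $O(E_n^2)$. The function $s_n$ is supported in $|t|\le CH_n$ and satisfies $(t-t_0)s_n(t)\geq0$. For bounded $m$,

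$$\int s_nm=\int_{-1}^1\int_{t_0}^{t_\sigma}m(s)\,ds\,d\sigma. \tag{2.3}$$

Define

$$P_n=\|s_n\|_1=\int_{-1}^1|\ell_\sigma|\,d\sigma\asymp|k_n(t_0)|,\qquad Q_n=\frac12\int_{-1}^1\ell_\sigma^2\,d\sigma\asymp P_n^2 .$$

Take $m(s)=G(t,s)e_n(s)$ in (2.3). For $|s|\le CH_n$ we have $m'(s)=G(t,0)e_n'(0)+O(E_n+H_n\|e_n''\|_\infty)$. Expanding $m$ at $t_0$ gives, uniformly in $t$,

$$Gr_n=Q_ne_n'(0)\,G(\cdot,0)+O(R_n),\qquad R_n=H_nH_n'E_n+H_n^3\|e_n''\|_\infty+E_n^2. \tag{2.4}$$

Together with (2.2) and $\|r_n\|_1\le CH_nE_n$, this yields

$$E_{n+1}\le C(H_n^2D_n+R_n),\qquad D_{n+1}\le CH_nE_n. \tag{2.5}$$

For the lower bounds, put $G_0=G(\cdot,0)$. Since $G_0(0)=1/2$ and $\|GG_0\|_\infty=1/6$, the Neumann series gives $((I+Ga_n)^{-1}G_0)(0)\ge1/6$. Also, $G_t(0,s)=\frac12(\operatorname{sign}s-s)$ gives

$$(Gr_n)'(0)=\tfrac12P_ne_n(0)+O(H_n^2D_n+E_n^2).$$

Hence (2.2), (2.4) and (2.5) imply

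$$\begin{aligned}
|e_{n+1}(0)|&\ge cP_n^2|e_n'(0)|-CR_n,\\
|e_{n+1}'(0)|&\ge\tfrac12P_n|e_n(0)|-C(H_n^2D_n+R_n),
\end{aligned} \tag{2.6}$$

where $P_n\ge c|e_{n-1}(0)|-CE_n$.

*Proof of (a).* Let $\vartheta=(1+\rho)/\rho^2=0.815\ldots$, so that $2+\vartheta\rho=\rho^2=3.532\ldots$. For $\varepsilon\in(0,1)$, put $\varepsilon_n=\varepsilon^{\rho^{n+1}}$. We claim that, for a small $\beta>0$ independent of $\varepsilon$, the bounds

$$E_n\le\beta\varepsilon_n,\qquad D_n\le\beta\varepsilon_n^\vartheta \tag{2.7}$$

hold for all $n$ if they hold for $n=-1,0$ and $\|e_0''\|_\infty\le4\beta\varepsilon$.

Assume them up to the index $n$, and put $\xi=\varepsilon_{n-1}$. The numbers $1+\vartheta+\rho$, $4$ and $2\rho$ all exceed $3.69$. Therefore

$$H_n^2D_n\le C\beta^2\xi^{\rho^2},\qquad R_n\le C\beta^2\xi^{3.69},\qquad H_nE_n\le C\beta^2\xi^{\vartheta\rho^2}. \tag{2.8}$$

Since $\varepsilon_{n+1}=\xi^{\rho^2}$, (2.5) closes the induction for small $\beta$. The choice $\varepsilon=1/2$ proves (a).

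*Proof of (b).* Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=\zeta'(0)=1$, and set

$$e_{-1}=\varepsilon\zeta,\qquad e_0(t)=\varepsilon_0\,\zeta(t/\varepsilon_0^{1-\vartheta}).$$

Then $\|e_0''\|_\infty\le C\varepsilon^{1.18}$, so both functions tend to zero in $C^2$ as $\varepsilon\to0$. For small $\varepsilon$, (2.7) and (2.8) hold with $\varepsilon^{0.99}$ in place of $\varepsilon$.

Fix a large constant $B$, and then take $\varepsilon$ small. We prove

$$|e_n(0)|\ge B\varepsilon_n^{1.01}\quad(n\ge-1),\qquad|e_n'(0)|\ge B\varepsilon_n^{1.01\vartheta}\quad(n\ge0).$$

The starting functions satisfy these inequalities. If they hold up to the index $n$, then $P_n\ge cB\xi^{1.01}$, and (2.6) gives

$$|e_{n+1}(0)|\ge cB^3\xi^{1.01\rho^2}-C\xi^{3.65},\qquad|e_{n+1}'(0)|\ge cB^2\xi^{1.01\vartheta\rho^2}-C\xi^{3.49}.$$

Here $1.01\rho^2<3.57$, $1.01\vartheta\rho^2<2.91$ and $\xi\le\varepsilon$. This closes the induction. □

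The loss of order comes from the term $Q_ne_n'(0)$ in (2.4). Symmetry cancels the leading contribution of the value of the error at the kink, but not that of its slope. The preceding step makes this slope much larger than the error itself. The substitution steps in (1.3) correct this imbalance.

## 3. Divided differences of a rough nonlinearity

We impose three conditions (L). The first two are the following.

**(L1)** $\Phi(t,s)=f(t,s)+\varphi(s)$. The function $f$ is bounded and Lipschitz on $\overline\Omega\times\mathbb R$, and $f_s$ exists and is Lipschitz in $s$, uniformly in $t$. The function $\varphi$ is bounded and Borel, and vanishes outside a compact set $S$.

**(L2)** (Transversality.) Equation (1.1) has a solution $x^*$ such that $\nabla x^*(t)\ne0$ whenever $t\in\overline\Omega$ and $x^*(t)\in S$.

The splitting in (L1) is used only in the analysis. For a step function, $S$ can be an arbitrarily small neighbourhood of the jump points. Since the results are local, the global bounds can be arranged by truncating $\Phi$ away from the range of $x^*$.

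By (F1), there is $M$ such that $\|T(u)\|_{2,p}\le M$ for every measurable $u$. In particular, $x^*\in C^1(\overline\Omega)$.

Choose $\gamma\in(0,1/2)$ such that $|\nabla x^*|\ge2\gamma$ wherever $\operatorname{dist}(x^*,S)\le3\gamma$. Choose $\chi\in C^\infty(\overline\Omega)$ equal to $1$ where $\operatorname{dist}(x^*,S)\le2\gamma$, and supported where this distance is less than $3\gamma$. Let $S'$ be the open $\gamma$-neighbourhood of $S$. Define the convex set

$$\mathcal W=\{w:\ \|w\|_{2,p}\le M+1,\ \|w-x^*\|\le R_0\}.$$

By (F2), we can take $R_0$ so small that $|w-x^*|+|\nabla(w-x^*)|\le\gamma$ for all $w\in\mathcal W$. The fields

$$\nu_w=\chi\,\frac{\nabla w}{|\nabla w|^2},\qquad w\in\mathcal W,$$

are then bounded in $W^{1,p}$, and $\nu_w\cdot\nabla w=1$ wherever $w\in S'$.

**Lemma 3.1.** *Let $w\in\mathcal W$ and $Z\in W^{1,1}(\Omega)$. Let $\Psi\in C^1(\mathbb R)$, let $\theta$ be a Borel function, and suppose that $\Psi'$ and $\theta$ vanish outside $S'$. Then*

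$$\Big|\int_\Omega\Psi'(w)Z\Big|\le C\|\Psi\|_\infty\|Z\|_{1,1}, \tag{3.1}$$

$$\int_\Omega|\theta(w)Z|\le C\|\theta\|_{L^1(\mathbb R)}\|Z\|_{1,1}. \tag{3.2}$$

*Proof.* We have $\Psi'(w)=\nu_w\cdot\nabla(\Psi(w))$. Integration by parts, (F2) and the trace theorem give (3.1). Applied to $|Z|$, (3.1) shows that the image of the measure $|Z|\,dt$ under $w$ has density at most $C\|Z\|_{1,1}$ on $S'$. This is (3.2). □

For $0<\tau\le\gamma$, let $\varphi_\tau$ be the mollification of $\varphi$ at scale $\tau$ by a fixed smooth, even, nonnegative kernel supported in $[-1,1]$. It vanishes outside $S'$. By (3.2), $\varphi_\tau(w)\to\varphi(w)$ boundedly and almost everywhere as $\tau\to0$, for each $w\in\mathcal W$.

We define distributions $\varphi'(w)$ and $a_w$ by

$$\langle\varphi'(w),Z\rangle=-\int_\Omega\varphi(w)\operatorname{div}(Z\nu_w)\quad(Z\in W_0^{1,1}),\qquad a_w=f_s(\cdot,w)+\varphi'(w). \tag{3.3}$$

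For $\varphi_\tau$ this agrees with the usual composition. Thus $\langle\varphi'(w),Z\rangle=\lim_{\tau\to0}\int\varphi_\tau'(w)Z$, and the definition does not depend on $\chi$.

Products are defined by $\langle az,\psi\rangle=\langle a,z\psi\rangle$. For $q\in\{p,p'\}$ and $a\in W^{-1,p}$, Hölder's inequality and (F2) give

$$\|a_wz\|_{-1,q}\le C\|z\|_{1,q},\qquad\|az\|_{-1,p}\le C\|a\|_{-1,p}\|z\|. \tag{3.4}$$

**Lemma 3.2.** *The maps $w\mapsto\Phi(w)\in L^p$ and $w\mapsto a_w\in W^{-1,p}$ are continuous on $(\mathcal W,\|\cdot\|)$. Moreover, $\partial_j(\varphi(w))=\varphi'(w)\partial_jw$ for $w\in\mathcal W$. For $w_0,w_1\in\mathcal W$,*

$$\Phi(w_1)-\Phi(w_0)=a[w_0,w_1]\,(w_1-w_0),\qquad a[w_0,w_1]:=\int_0^1a_{w_0+\sigma(w_1-w_0)}\,d\sigma. \tag{3.5}$$

*Proof.* The terms containing $f$ are immediate. Let $w_k\to w$ in $\mathcal W$. By (3.2),

$$\|\varphi(w_k)-\varphi(w)\|_1\le C\|\varphi-\varphi_\tau\|_{L^1(\mathbb R)}+\|\varphi_\tau'\|_\infty\|w_k-w\|_1 .$$

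Letting $k\to\infty$ and then $\tau\to0$, and using boundedness, we get $\varphi(w_k)\to\varphi(w)$ in every $L^q$ with $q<\infty$.

By (F2), $\nu_{w_k}\to\nu_w$ uniformly and weakly in $W^{1,p}$. Hence $\varphi(w_k)\nu_{w_k}\to\varphi(w)\nu_w$ in $L^p$. Also $\varphi(w_k)\operatorname{div}\nu_{w_k}\to\varphi(w)\operatorname{div}\nu_w$ weakly in $L^p$, and therefore strongly in $W^{-1,p}$. Continuity of $a_w$ now follows from

$$\varphi'(w)=\operatorname{div}(\varphi(w)\nu_w)-\varphi(w)\operatorname{div}\nu_w.$$

The two identities in the statement hold for $\varphi_\tau$. They pass to the limit by (3.3) and dominated convergence. □

Accordingly, we define the operator $[w_0,w_1;F]$ on $X$ by $z\mapsto z-K(a[w_0,w_1]z)$. By (3.5), this agrees with (1.4). Our last condition is the following.

**(L3)** (Nondegeneracy.) The equation $z=K(a_{x^*}z)$ has only the zero solution in $X$.

The operator $z\mapsto K(az)$ is compact on $X$ when $a$ is bounded. By density and (3.4), it is compact for every $a\in W^{-1,p}$. Hence (L3) makes $[x^*,x^*;F]$ invertible. By Lemma 3.2 and the Banach lemma, we may reduce $R_0$ so that

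$$\|[w_0,w_1;F]\|+\|[w_0,w_1;F]^{-1}\|\le C\qquad(w_0,w_1\in\mathcal W). \tag{3.6}$$

To obtain an order of convergence, we must integrate one rough function against the derivative of another. We measure roughness by

$$\mu(\tau)=\tau+\sup_{|\sigma|\le\tau}\int_{\mathbb R}|\varphi(s+\sigma)-\varphi(s)|\,ds. \tag{3.7}$$

If $\varphi$ is Hölder continuous with exponent $\alpha\in(0,1]$, we may use instead

$$\mu(\tau)=\begin{cases}\tau^{2\alpha},&\alpha<1/2,\\ \tau\log(1/\tau),&\alpha=1/2,\\ \tau,&\alpha>1/2.\end{cases} \tag{3.8}$$

With either choice, define for $U\in L^1(\Omega)$

$$N(U)=\sup_{w\in\mathcal W,\ 0<\tau\le\gamma}\ \frac1{\mu(\tau)}\left(\Big|\int_\Omega(\varphi-\varphi_\tau)(w)\,U\Big|+\tau\Big|\int_\Omega\varphi_\tau'(w)\,U\Big|\right).$$

This is a supremum of continuous seminorms on $L^1$. It is therefore subadditive, and a uniform bound on $N$ is inherited by averages.

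**Lemma 3.3.** *For $\widetilde w\in\mathcal W$ and $Z\in W^{1,1}(\Omega)$,*

$$N(Z)+N(\varphi(\widetilde w)Z)\le C\|Z\|_{1,1}.$$

*Proof.* For the choice (3.7), we have $\|\varphi-\varphi_\tau\|_{L^1(\mathbb R)}+\tau\|\varphi_\tau'\|_{L^1(\mathbb R)}\le C\mu(\tau)$. The claim follows from (3.2) and the boundedness of $\varphi$.

For the choice (3.8), assume $\|Z\|_{1,1}=1$, and let $U$ be $Z$ or $\varphi(\widetilde w)Z$. For $\Psi$ as in Lemma 3.1 and $0<\epsilon\le\gamma$,

$$\Big|\int\Psi'(w)U\Big|\le C\big(\epsilon^{\alpha-1}\|\Psi\|_\infty+\epsilon^\alpha\|\Psi'\|_\infty\big). \tag{3.9}$$

For $U=Z$ this follows from (3.1). In the other case, apply (3.1) to $\varphi_\epsilon(\widetilde w)Z$, whose $W^{1,1}$ norm is at most $C\epsilon^{\alpha-1}$, and use $\|\varphi-\varphi_\epsilon\|_\infty\le C\epsilon^\alpha$.

Put $\beta_\epsilon=\varphi_{\epsilon/2}-\varphi_\epsilon$. Then $\|\beta_\epsilon\|_\infty\le C\epsilon^\alpha$ and $\|\beta_\epsilon'\|_\infty\le C\epsilon^{\alpha-1}$. One primitive of $\beta_\epsilon$ is the convolution of $\varphi$ with an odd function that is bounded by $1$ and supported in $[-\epsilon,\epsilon]$. This primitive is bounded by $C\epsilon^{1+\alpha}$. Applying (3.9) to it and to $\beta_\epsilon$, we obtain

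$$\Big|\int\beta_\epsilon(w)U\Big|\le C\epsilon^{2\alpha},\qquad\Big|\int\beta_\epsilon'(w)U\Big|\le C\epsilon^{2\alpha-1}.$$

Choose $J\ge0$ with $\gamma/2<2^J\tau\le\gamma$, and write

$$\varphi-\varphi_\tau=\sum_{j\ge0}\beta_{2^{-j}\tau},\qquad\varphi_\tau=\varphi_{2^J\tau}+\sum_{j=1}^J\beta_{2^j\tau}.$$

The bracket in the definition of $N(U)$ is then at most

$$C\tau^{2\alpha}+C\tau\Big(1+\sum_{j=1}^J(2^j\tau)^{2\alpha-1}\Big)\le C\mu(\tau).\qquad\square$$

The derivatives produced by a substitution step may be discontinuous. The next lemma shows that they nevertheless have the form treated in Lemma 3.3.

**Lemma 3.4.** *Let $w\in\mathcal W$ and $q\in\{p,p'\}$. Then*

$$N\big(m\,\partial_iK(a_wz)\big)\le C\|m\|_{1,q'}\|z\|_{1,q}\qquad(m\in W_0^{1,q'},\ z\in W^{1,q}), \tag{3.10}$$

$$N\big(m\,\partial_i\partial_jT(w)\big)\le C\|m\|_{1,p'}\qquad(m\in W_0^{1,p'}). \tag{3.11}$$

*Proof.* Put $\kappa=1$ if $K=G$, and $\kappa=0$ if $K=G^2$. For (3.10), normalize $\|z\|_{1,q}=1$ and set $y=K(a_wz)$. For (3.11), set $q=p$, $z=\partial_jw$ and $y=\partial_jT(w)$. In both cases,

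$$-\Delta y=\kappa\,\varphi'(w)z+k,\qquad\|y\|_{1,q}+\|z\|_{1,q}+\|k\|_q\le C. \tag{3.12}$$

Indeed, if $K=G$, then $k$ is respectively $f_s(\cdot,w)z$ and $\partial_j(f(\cdot,w)-\Delta g)$. If $K=G^2$, it is respectively $G(a_wz)$ and $\partial_j(G\Phi(w)-\Delta g)$.

Consider the field

$$V=\nabla y+\kappa\,\varphi(w)\,z\nu_w .$$

By (3.3), $\operatorname{div}(\varphi(w)z\nu_w)=\varphi'(w)z+\varphi(w)\operatorname{div}(z\nu_w)$. The term $\varphi'(w)z$ cancels against the one in (3.12). No derivative of $\varphi$ occurs in the curl either, because $\nu_w$ is parallel to $\nabla w$; this is clear for $\varphi_\tau$ and passes to the limit. Thus

$$\operatorname{div}V=-k+\kappa\,\varphi(w)\operatorname{div}(z\nu_w),\qquad\operatorname{curl}V=\kappa\,\varphi(w)\operatorname{curl}(z\nu_w).$$

By (F2), $V$, $\operatorname{div}V$ and $\operatorname{curl}V$ are bounded in $L^q$. Applying (F4) to $(\delta-\epsilon)_+V$ and letting $\epsilon\to0$ gives $\|\delta\nabla V\|_q\le C$. By (F3),

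$$\|mV_i\|_{1,1}\le C\|m\|_{1,q'}\|V\|_q+C\|m/\delta\|_{q'}\|\delta\nabla V\|_q\le C\|m\|_{1,q'}.$$

Also $\|mz(\nu_w)_i\|_{1,1}\le C\|m\|_{1,q'}$. Since

$$m\,\partial_iy=mV_i-\kappa\,\varphi(w)\,mz(\nu_w)_i,$$

Lemma 3.3 completes the proof. □

## 4. Local convergence

We first analyse one step. Some freedom in the increment will be needed in Section 5.

**Lemma 4.1.** *Assume (L). There are $R,C>0$ with the following property. Let $x=T(u)$ with $u$ measurable, and suppose that $0<E:=\|x-x^*\|\le R$. Let $v=T(x)$ and*

$$\tfrac\lambda2\|v-x\|\le h\le2\lambda\|v-x\|.$$

*Then $h\asymp E$, and $A=[v-h,v+h;F]$ satisfies $\|A^{-1}\|\le C$. The functions $x$, $v$, $v\pm h$ and $u^+=v-A^{-1}F(v)$ belong to $\mathcal W$, and*

$$\|T(u^+)-x^*\|\le CE\mu(E).$$

*Proof.* *Step 1: the step is well defined.* For $R\le R_0$ we have $x\in\mathcal W$. Since $x-v=[x^*,x;F](x-x^*)$, (3.6) gives $h\asymp E$. By (3.5),

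$$e:=v-x^*=\int_0^1K\big(a_{x^*+\sigma(x-x^*)}(x-x^*)\big)\,d\sigma. \tag{4.1}$$

Hence $e\in X$ and $\|e\|\le CE$. For small $R$, the convex set

$$\mathcal R=\{x^*+\sigma_1e+\sigma_2h:\ 0\le\sigma_1\le1,\ |\sigma_2|\le1\}$$

lies in $\mathcal W$. Therefore $\|A^{-1}\|\le C$, $\|F(v)\|\le CE$ and $\|u^+-v\|\le CE$.

With $a$ as in (1.4), we have $u^+=T(v)+K(a(u^+-v))$. Since $h\ge cE$,

$$\|a(u^+-v)\|_p\le C\|\Phi(v+h)-\Phi(v-h)\|_p .$$

By Lemma 3.2, the right side tends to zero as $R\to0$, uniformly in $x$ and $h$. Thus $\|u^+\|_{2,p}\le M+1$ and $u^+\in\mathcal W$ for small $R$. We also take $R\le\gamma$.

*Step 2: reduction by duality.* Put $r=\Phi(v)-\Phi(x^*)-ae$. Then $A(u^+-x^*)=Kr$, and so

$$u^+-x^*=Kr+A^{-1}K(aKr),\qquad T(u^+)-x^*=K\big(a[x^*,u^+](u^+-x^*)\big).$$

Both $a$ and $a[x^*,u^+]$ are averages of distributions $a_w$ with $w\in\mathcal W$. By (3.4),

$$\|T(u^+)-x^*\|\le C\sup_{\widehat w\in\mathcal W}\|a_{\widehat w}Kr\|_{-1,p}.$$

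Fix $\widehat w\in\mathcal W$ and $\zeta\in W_0^{1,p'}$ with $\|\zeta\|_{1,p'}=1$. Put $\psi=K(a_{\widehat w}\zeta)$, which is bounded in $W_0^{1,p'}$. By the symmetry of $K$, $\langle a_{\widehat w}Kr,\zeta\rangle=\int r\psi$. It therefore suffices to prove

$$\Big|\int r\psi\Big|\le CE\mu(E). \tag{4.2}$$

*Step 3: an estimate on $\mathcal R$.* We claim that

$$N\big(\operatorname{div}(e^l\psi\,\nu_w)\big)\le CE^l\qquad(w\in\mathcal R,\ l=1,2). \tag{4.3}$$

Expand

$$\operatorname{div}(e^l\psi\,\nu_w)=l\,e^{l-1}\psi\,\nu_w\cdot\nabla e+e^l\nu_w\cdot\nabla\psi+e^l\psi\operatorname{div}\nu_w .$$

For the first term, use (4.1) and (3.10) with $q=p$. The multipliers $e^{l-1}\psi(\nu_w)_i$ have norm at most $CE^{l-1}$ in $W_0^{1,p'}$.

For the second term, use (3.10) with $q=p'$ and $z=\zeta$. The multipliers $e^l(\nu_w)_i$ have norm at most $CE^l$ in $W_0^{1,p}$.

For the third term, write $\operatorname{div}\nu_w=m_0+\sum_{i,j}m_{ij}\partial_i\partial_jw$, where

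$$m_0=\frac{\nabla\chi\cdot\nabla w}{|\nabla w|^2},\qquad m_{ij}=\chi\left(\frac{\delta_{ij}}{|\nabla w|^2}-\frac{2\,\partial_iw\,\partial_jw}{|\nabla w|^4}\right).$$

These functions are bounded in $W^{1,p}$. Since $h$ is constant, the Hessian of $w\in\mathcal R$ is a convex combination of those of $T(x^*)$ and $T(x)$. Lemma 3.3 bounds the term with $m_0$, and (3.11) bounds the others. This proves (4.3).

*Step 4: proof of (4.2).* The contribution of $f$ to $r$ is bounded pointwise by $C(|e|+h)|e|\le CE^2$, and $E\le C\mu(E)$.

By (3.5), the contribution of $\varphi$ to $\int r\psi$ is the average over $\sigma\in[0,1]$ of

$$\langle\varphi'(w_1)-\varphi'(w_0),e\psi\rangle,\qquad w_1=x^*+\sigma e,\quad w_0=v+(2\sigma-1)h.$$

Put $w_s=w_0+s(w_1-w_0)\in\mathcal R$. Split $\varphi=(\varphi-\varphi_\tau)+\varphi_\tau$. Use (3.3) for the first part. For the second, use the fundamental theorem of calculus and one integration by parts. The last pairing becomes

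$$\begin{aligned}
&\int(\varphi-\varphi_\tau)(w_0)\operatorname{div}(e\psi\nu_{w_0})-\int(\varphi-\varphi_\tau)(w_1)\operatorname{div}(e\psi\nu_{w_1})\\
&\qquad-\int_0^1\!\!\int\varphi_\tau'(w_s)\operatorname{div}\big((w_1-w_0)\,e\psi\,\nu_{w_s}\big)\,ds .
\end{aligned}$$

Here $w_1-w_0=(\sigma-1)e-(2\sigma-1)h$ and $h\le CE$. By (4.3), the absolute value of this expression is at most

$$CE\mu(\tau)+CE^2\mu(\tau)/\tau .$$

The choice $\tau=E$ gives (4.2). □

We can now prove the main result.

**Theorem 4.2.** *Assume (L1)–(L3), and let $\lambda>0$. There are $R,C>0$ such that, if $\|T(u_0)-x^*\|\le R$, the process (1.3) is well defined and $x_n$ either reaches $x^*$ or converges to it. The errors $E_n=\|x_n-x^*\|$ satisfy*

$$E_{n+1}\le C\mu(E_n)E_n, \tag{4.4}$$

*with $\mu$ given by (3.7) or, for Hölder continuous $\varphi$, by (3.8). In particular:*

*(a) the convergence is Q-superlinear for every $\varphi$ allowed by (L1);*

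*(b) $E_{n+1}\le CE_n^2$ if $\varphi$ has bounded variation or is Hölder continuous with exponent $\alpha>1/2$;*

*(c) $E_{n+1}\le CE_n^{1+2\alpha}$ if $\varphi$ is Hölder continuous with exponent $\alpha<1/2$.*

*Moreover, $x^*$ is the only solution of (1.1) with $\|x-x^*\|\le R$.*

*Proof.* Translations are continuous in $L^1(\mathbb R)$, so $\mu(\tau)\to0$ as $\tau\to0$. Reduce the radius in Lemma 4.1 so that $C\mu(\tau)\le1/2$ for $\tau\le R$. Induction then gives (4.4), convergence and (a).

If $\varphi$ has bounded variation, (3.7) gives $\mu(\tau)\le(1+\operatorname{Var}\varphi)\tau$. This and (3.8) prove (b) and (c).

Finally, any solution $x$ in the ball satisfies $x=T(x)$, so it belongs to $\mathcal W$. Then $[x^*,x;F](x-x^*)=0$, and (3.6) gives $x=x^*$. □

**Remarks.** 1. The starting condition holds if $u_0$ is close to $x^*$ in $W^{2,p}$. Uniform closeness suffices if $\varphi$ is continuous or, by (5.2) below, has bounded variation.

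2. The proof does not use cancellation due to symmetry. It uses that the increment is constant in space and comparable with the current error. The bound $h\ge cE$ prevents a loss of derivatives in Step 1, and the bound $h\le CE$ gives the rate in Step 4.

## 5. Discretization and applications

### 5.1. Mesh independence

For smooth operators, the convergence of Newton's method is stable under discretization [1]. We prove a corresponding statement for (1.3) when $\varphi$ has bounded pointwise variation.

Let $\widetilde K:L^\infty\to X$ be linear, with

$$\|(\widetilde K-K)k\|\le\eta\|k\|_\infty,\qquad0<\eta\le1/4. \tag{5.1}$$

This is an assumption on the linear solver alone. For example, if $d=1$ and $K=G$, the piecewise linear Galerkin solution is the interpolant of the exact one. Then (5.1) holds with $\eta$ proportional to the mesh size. Tildes denote the objects obtained by replacing $K$ with $\widetilde K$ in (1.1), (1.3) and (1.4).

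**Theorem 5.1.** *Assume (L) and (5.1), and let $\varphi$ have bounded variation. There are $R,C,\Lambda>0$, independent of $\widetilde K$ and $\eta$, with the following property. Whenever $\widetilde E_n=\|\widetilde x_n-x^*\|$ lies in $[\Lambda\eta,R]$, the next step is well defined and*

$$\widetilde E_{n+1}\le C(\widetilde E_n^2+\eta).$$

*If $\widetilde E_0\le R$, then $\widetilde E_n\le\Lambda\eta$ for some $n\le\lceil\log_2\log_2(1/\eta)\rceil$.*

*Proof.* Let $w\in\mathcal W$, and let $\widetilde w$ be any measurable function with $\epsilon=\|\widetilde w-w\|_\infty<\gamma$. Then $|\varphi(\widetilde w)-\varphi(w)|\le\theta(w)$, where $\theta(s)$ is the variation of $\varphi$ on $[s-\epsilon,s+\epsilon]$. The function $\theta$ vanishes outside $S'$ and has integral $2\epsilon\operatorname{Var}\varphi$. By (3.2),

$$\|\Phi(\widetilde w)-\Phi(w)\|_{-1,p}\le C\|\widetilde w-w\|_\infty. \tag{5.2}$$

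We compare the discrete step with an exact one, taking $R$ small and $\Lambda$ large. Put $x=T(\widetilde u_n)$, $v=T(x)$ and $E=\|x-x^*\|$. By (5.1), $\|x-\widetilde x_n\|\le C\eta$. Hence $E\asymp\widetilde E_n$ and $x\in\mathcal W$. By (5.1) and (5.2), $\|v-\widetilde v_n\|\le C\eta$. Since $\|v-x\|\asymp E$, the discrete increment $h=\widetilde h_n$ is admissible in Lemma 4.1. Let $A$ and $u^+$ be as in that lemma.

By (5.2), $\|\widetilde a-a\|_{-1,p}\le C\eta/h$. Also $\|\widetilde a\|_\infty\le C/h$. Therefore (3.4) and (5.1) give

$$\|\widetilde A-A\|\le C\eta/h\le C/\Lambda .$$

For large $\Lambda$, $\widetilde A$ is invertible and $\|\widetilde A^{-1}-A^{-1}\|\le C\eta/h$. Furthermore, $\|\widetilde F(\widetilde v_n)-F(v)\|\le C\eta$ and $\|F(v)\|\le Ch$. It follows that $\|\widetilde u_{n+1}-u^+\|\le C\eta$.

Since $u^+\in\mathcal W$, (5.1) and (5.2) give $\|\widetilde x_{n+1}-T(u^+)\|\le C\eta$. Lemma 4.1 now proves the first assertion.

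Finally, arrange that $C\ge1$, $\Lambda\ge2C$ and $4CR\le1$. As long as the errors up to the index $n+1$ exceed $\Lambda\eta$, we have $\widetilde E_{n+1}\le2C\widetilde E_n^2$. So if $\widetilde E_0,\dots,\widetilde E_n$ all exceed $\Lambda\eta$, then $\eta<2C\widetilde E_n\le2^{-2^n}$. This forces $n<\log_2\log_2(1/\eta)$. □

### 5.2. Monotone problems

If $\Phi(t,\cdot)$ is nonincreasing, (L3) follows from (L1) and (L2). Indeed, by Lemma 3.2, $a_{x^*}$ is the limit in $W^{-1,p}$ of the nonpositive functions $a[x^*-h,x^*+h]$. If $z=Kk$ with $k=a_{x^*}z$, then

$$\langle k,Kk\rangle=\langle a_{x^*},z^2\rangle\le0.$$

Since $K$ is positive definite, $k=0$ and $z=0$.

Consequently, Theorems 4.2(b) and 5.1 apply to the following problems with smooth data, provided only that $\nabla x^*\ne0$ on the zero set of $x^*$ in $\overline\Omega$.

- *The two-phase membrane problem* $\Delta x=c_+\mathbf 1_{\{x>0\}}-c_-\mathbf 1_{\{x<0\}}$, with $c_\pm>0$ and Dirichlet data. The free boundary may meet $\partial\Omega$.
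- *Bang-bang control.* Minimize $\frac12\|Gu-y_d\|_2^2$ subject to $|u|\le1$. The adjoint state $x=G(Gu-y_d)$ solves $x=-Gy_d-G^2\operatorname{sign}x$, which is (1.1) with $K=G^2$. The gradient condition is a standard one for this problem [3]. Here the zero set includes $\partial\Omega$.

### 5.3. Arbitrary bounded nonlinearities on an interval

Let $\Phi:\mathbb R\to\mathbb R$ be any bounded Borel function. Consider

$$-x''=\Phi(x),\qquad x(0)=0,\quad x(1)=b>2\|\Phi\|_\infty. \tag{5.3}$$

Let $P$ be a primitive of $\Phi$. For $H>\max_{[0,b]}P$, the integral $\int_0^b(2H-2P(s))^{-1/2}ds$ depends continuously on $H$. It exceeds $1$ when $H$ is near this maximum, and it tends to $0$ as $H\to\infty$. Choose $H$ so that it equals $1$. Then $x'=(2H-2P(x))^{1/2}$ defines a solution $x^*$ of (5.3) with $y=(x^*)'>0$.

After multiplying $\Phi$ by a smooth cutoff equal to $1$ near $[0,b]$, (L1) and (L2) hold with $f=0$. By Lemma 3.2, $-y''=a_{x^*}y$. If $z\in X$ solves the same equation, then for every test function $\psi$,

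$$\int(z'y-zy')\psi'=\int z'(y\psi)'-\int y'(z\psi)'=0.$$

Thus $(z/y)'$ is a constant multiple of $y^{-2}$, and the boundary conditions force $z=0$. So (L3) holds.

Hence (1.3) converges locally and Q-superlinearly to this solution for every bounded Borel $\Phi$. It converges Q-quadratically for every bounded monotone $\Phi$, even one with a dense set of jumps. It also does so for

$$\Phi(s)=\sum_{j\ge0}2^{-2j/3}\cos(2^js),$$

which is Hölder continuous with exponent $2/3$ and nowhere differentiable [8].

## 6. Conclusions

In function space, a single kink can lower the R-order of the symmetric family (1.2) from $2$ to $2\cos(\pi/9)$. Two substitution steps and a spatially constant increment restore order two. At transversal, nondegenerate solutions, the resulting method is locally superlinear for every bounded Borel rough term. It is quadratic for terms of bounded variation and for Hölder terms with exponent above $1/2$. For bounded variation, the quadratic phase persists under discretization down to the accuracy of the linear solver.

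The transversality condition excludes solutions that are flat at a singular value of the nonlinearity, as in obstacle problems with a contact set. We have not shown that the rates for Hölder exponents $\alpha\le1/2$ are optimal.

## References

[1] Allgower, E. L.; Böhmer, K.; Potra, F. A.; Rheinboldt, W. C. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.* **23** (1986), 160–169.

[2] Chen, X.; Qi, L.; Sun, D. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. *Math. Comp.* **67** (1998), 519–540.

[3] Deckelnick, K.; Hinze, M. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.* **51** (2012), 931–939.

[4] Flucher, M.; Rumpf, M. Bernoulli's free-boundary problem, qualitative theory and numerical approximation. *J. Reine Angew. Math.* **486** (1997), 165–204.

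[5] Gilbarg, D.; Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, Berlin, 1983.

[6] Griewank, A.; Streubel, T.; Lehmann, L.; Radons, M.; Hasenfelder, R. Piecewise linear secant approximation via algorithmic piecewise differentiation. arXiv:1701.04368.

[7] Gubinelli, M. Controlling rough paths. *J. Funct. Anal.* **216** (2004), 86–140.

[8] Hardy, G. H. Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.* **17** (1916), 301–325.

[9] Hernández-Verón, M. A.; Hueso, J. L.; Martínez, E. Influence of symmetric first-order divided differences on Secant-like methods. *Carpathian J. Math.* **40** (2024), no. 1, 47–64.

[10] Hintermüller, M.; Ito, K.; Kunisch, K. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2003), 865–888.

[11] Kelley, C. T.; Sachs, E. W. Multilevel algorithms for constrained compact fixed point problems. *SIAM J. Sci. Comput.* **15** (1994), 645–667.

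[12] Kurchatov, V. A. On a method of linear interpolation for the solution of functional equations. *Soviet Math. Dokl.* **12** (1971), 835–838.

[13] Moser, J. A new technique for the construction of solutions of nonlinear differential equations. *Proc. Nat. Acad. Sci. U.S.A.* **47** (1961), 1824–1831.

[14] Potra, F. A.; Qi, L.; Sun, D. Secant methods for semismooth equations. *Numer. Math.* **80** (1998), 305–324.

[15] Simader, C. G. *On Dirichlet's Boundary Value Problem.* Lecture Notes in Math. 268, Springer, Berlin, 1972.

[16] Stein, E. M. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton, 1970.

[17] Ulbrich, M. Semismooth Newton methods for operator equations in function spaces. *SIAM J. Optim.* **13** (2003), 805–841.

[18] Wachsmuth, D.; Wachsmuth, G. Continuous differentiability of the signum function and Newton's method for bang-bang control. Preprint, 2025.

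[19] Young, L. C. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** (1936), 251–282.
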